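\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}

\title{The Approximation Threshold of Bi-orthogonal Nonnegative Matrix Tri-Factorization and Co-clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-orthogonal nonnegative matrix tri-factorization and least squares co-clustering group the rows and the columns of a matrix jointly. Grouping them separately can double the squared error. We prove that no efficient joint method avoids this loss unless $\mathrm{P}=\mathrm{NP}$. Both problems are NP-hard to approximate within $2-\eps$, even for binary matrices, even if nearly optimal row and column clusterings are supplied, and even if the number of clusters may be exceeded by a small power of the dimension. The bound is sharp when extra clusters are allowed: ratio $2+\eps$ is attained in polynomial time with $O(\log(2/\eps))$ times as many clusters. For tensors of order $d$ the corresponding threshold is exactly $d$. We also give an approximation scheme for a bounded number of clusters.
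\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) \cite{Lee} approximates a data matrix $\bA\in\mathbb{R}_+^{M\times N}$ by a product of smaller nonnegative matrices. Orthogonal nonnegative vectors have disjoint supports, so an orthogonality constraint turns a factor into a clustering. Ding et al.~\cite{Ding} used this to define uni-orthogonal NMF, which clusters one side of $\bA$, and bi-orthogonal nonnegative matrix tri-factorization (BNMtF), which clusters both:
\begin{equation}\label{bnmtf}
\min_{\bB,\bS,\bC}\|\bA-\bB\bS\bC\|^2\quad\text{s.t.}\quad \bB^T\bB=\bI,\quad \bC\bC^T=\bI .
\end{equation}
Here $\bB\in\mathbb{R}_+^{M\times P}$, $\bS\in\mathbb{R}_+^{P\times Q}$, $\bC\in\mathbb{R}_+^{Q\times N}$, and $\|\cdot\|$ is the Frobenius norm. Restricting $\bB$ and $\bC$ to normalized cluster indicators gives least squares co-clustering, which goes back to Hartigan \cite{Hartigan}.

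Mirzal \cite{Mirzal} proposed an algorithm for reaching stationary points of a penalized form of eq.~\ref{bnmtf}. Stationarity does not bound the error, and in his experiments the bi-orthogonal algorithms clustered worse than the one-sided ones. This leaves a basic question. How close to the optimum can an efficient algorithm get, and can it guarantee more by treating rows and columns jointly than by treating them separately?

We show that in the worst case it cannot improve on the factor $2$ that separate clustering loses. If a constant factor more clusters may be used, $2$ is exactly the approximation threshold, for BNMtF and for co-clustering. The lower bound assumes only $\mathrm{P}\ne\mathrm{NP}$. The proofs work for tensors of every order, so we give them in that form.

\section{Bi-orthogonal nonnegative matrix tri-factorization}

Let $\bA\in\mathbb{R}_+^{n_1\times\cdots\times n_d}$ have rational entries, where $d\ge2$ is fixed. A \emph{slice} in mode $i$ is obtained by fixing the $i$-th index. For $d=2$ the slices are the rows and the columns. We consider two models.
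\begin{itemize}
\item In the \emph{orthogonal model}, a factor is any nonnegative matrix with orthonormal columns.
\item In the \emph{block model}, a factor is the indicator matrix of a partition, with normalized columns.
\end{itemize}
Given factors $\bB_1,\dots,\bB_d$, let $\Pi_i$ be the projection $\bB_i\bB_i^T$ acting on mode $i$. The best core $\bS$ is obtained by applying $\bB_i^T$ to each mode of $\bA$. It is nonnegative, and the resulting approximation is $\Pi_1\cdots\Pi_d\bA$. For given numbers of clusters $k_i\le n_i$, put
\[
\OPT=\min\|\bA-\Pi_1\cdots\Pi_d\bA\|^2,\qquad \OPT_i=\min\|\bA-\Pi_i\bA\|^2,
\]
where $\bB_i$ has at most $k_i$ columns. Requiring exactly $k_i$ columns changes nothing, because splitting or adding columns cannot increase the error. For $d=2$ the orthogonal model is eq.~\ref{bnmtf} and the block model is co-clustering. The \emph{one-sided} problems $\OPT_i$ are uni-orthogonal NMF and $k$-means, respectively.

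The projections $\Pi_i$ commute. Diagonalizing them simultaneously gives, for every real tensor $\bA$,
\begin{equation}\label{sandwich}
\max_i\|\bA-\Pi_i\bA\|^2\le\|\bA-\Pi_1\cdots\Pi_d\bA\|^2\le\sum_i\|\bA-\Pi_i\bA\|^2 .
\end{equation}
This inequality is familiar from the higher-order SVD \cite{DeLathauwer}. It shows that a $\rho$-approximation for the one-sided problem, applied to each mode separately, gives a $d\rho$-approximation. For co-clustering, guarantees of this kind are due to Anagnostopoulos et al.~\cite{ADK} and Puolam\"aki et al.~\cite{Puolamaki}, and for tensors to Jegelka et al.~\cite{Jegelka}.

A constant $\rho$ is achievable in polynomial time for $k$-means \cite{Kanungo}, and Charikar \& Hu \cite[Theorem 3]{CharikarHu} proved the same for uni-orthogonal NMF. We fix such a constant $\rho$ for both models. Charikar \& Hu also treat two orthogonal factors, but without the middle factor $\bS$. Asteris et al.~\cite{Asteris} gave a scheme with additive error for uni-orthogonal NMF with a bounded number of clusters.

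Much less is known about lower bounds. Co-clustering is NP-hard \cite{ADK}. To our knowledge, the only constant-factor hardness known for its squared error is inherited from $k$-means, for which \cite{CKL} proves a factor of about $1.06$, or $1.36$ under the Johnson Coverage Hypothesis. Such bounds disappear when extra clusters are allowed, because $k$-means then has a $(1+\eps)$-approximation \cite{MMSW,Hsu}. They therefore do not tell us whether the factor $d$ is necessary.

\section{The approximation threshold of BNMtF}

We begin with what separate clustering achieves. Fix a mode, with slices $\va_x$. In the block model a \emph{center} is a point, and we put $w_x=1$. In the orthogonal model a center is a line spanned by a nonnegative vector, and we put $w_x=\|\va_x\|$. In that model we always delete zero slices first, which does not change the optimum. The cost of a set $\mathcal Z$ of centers is
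\[
\cost(\mathcal Z)=\sum_x\min_{Z\in\mathcal Z}\operatorname{dist}(\va_x,Z)^2 .
\]

Assigning each slice to a nearest center gives a factor with at most $|\mathcal Z|$ columns and one-sided error at most $\cost(\mathcal Z)$. In the orthogonal model, the column for the line spanned by $\mathbf c$ is proportional to $\langle\va_x,\mathbf c\rangle$ on the slices assigned to that line, and zero columns are dropped. Conversely, the slices of $\Pi_i\bA$ lie on at most $k_i$ centers. Hence the least cost of $k_i$ centers is $\OPT_i$.

Let $\mathcal C_h$ consist of all averages $\frac1h\sum_{j=1}^h\va_{x_j}/w_{x_j}$, with repetitions allowed. In the orthogonal model we take the lines spanned by these averages. Algorithm \ref{alg} adapts the greedy method of Hsu \& Telgarsky \cite{Hsu} to these candidates.

\begin{algorithm}[ht]
\caption{Separate clustering with extra clusters.}\label{alg}
\begin{algorithmic}
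\STATE $h\leftarrow\lceil 2d/\eps\rceil$
\FOR{$i=1,\dots,d$}
\STATE $\mathcal Z\leftarrow$ a $\rho$-approximate set of $k_i$ centers for the slices in mode $i$
\FOR{$j=1,\dots,k_i\lceil\ln(\rho h)\rceil$}
\STATE add to $\mathcal Z$ the member of $\mathcal C_h$ that lowers $\cost(\mathcal Z)$ most
\ENDFOR
\STATE $\bB_i\leftarrow$ the factor defined by $\mathcal Z$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Fix $d\ge2$ and $\eps\in(0,1)$. The following hold in both models.
\begin{enumerate}
\item Algorithm \ref{alg} runs in polynomial time, uses $O(k_i\log(d/\eps))$ clusters in mode $i$, and has squared error at most $(d+\eps)\OPT$.
\item If all $k_i$ are bounded by a constant, squared error at most $(1+\eps)\OPT$ is attainable in polynomial time without extra clusters.
\end{enumerate}
\end{theorem}

The proof is in appendix \ref{appB}. Our main result is the matching lower bound. Call a real tensor \emph{$K$-clustered} if, in every mode, its slices lie on at most $K$ lines through the origin. In either model, every approximation whose factors have at most $K$ columns is $K$-clustered, whatever its core.

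\begin{theorem}\label{hard}
For every $d\ge2$ and $\eps\in(0,1)$ there is $c>0$ with the following property. Given a tensor $\bA\in\{0,1\}^{n\times\cdots\times n}$ of order $d$, an integer $k$ and a rational $\tau>0$, it is NP-hard to distinguish between these cases.
\begin{description}
\item[Yes:] some solution of the block model with $k$ clusters per mode has squared error at most $\tau$.
\item[No:] every $n^ck$-clustered tensor $\bX$ satisfies $\|\bA-\bX\|^2>(d-\eps)\tau$.
\end{description}
This remains true if the input includes a partition of each mode into $k$ classes whose projection satisfies, in both models,
\begin{equation}\label{advice}
(1-\eps)\tau\le\OPT_i\le\|\bA-\Pi_i\bA\|^2\le\tau .
\end{equation}
\end{theorem}

The proof is in appendix \ref{appA}. Its idea is easiest to see for $d=2$, where
\[
\|\bA-\Pi_1\Pi_2\bA\|^2=\|(\bI-\Pi_1)\bA\|^2+\|(\bI-\Pi_2)\bA\|^2-\|(\bI-\Pi_1)(\bI-\Pi_2)\bA\|^2 .
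\]
Joint clustering gains through the last term, by making the two sides discard the same part of $\bA$. We build a matrix in which every strategy of one player in a game gives a nearly optimal row clustering, and every strategy of the other gives a nearly optimal column clustering. The two clusterings discard the same part where the players agree.

A similar overlap argument gives factor $2$ hardness, under the Small Set Expansion Hypothesis, for choosing vertices that touch few edges \cite{Gandhi}. Here the bound on the number of clusters forces the players to answer almost every question, and no such hypothesis is needed.

Every solution of the block model is also a solution of the orthogonal model. Theorems \ref{upper} and \ref{hard} therefore combine as follows.

\begin{theorem}\label{threshold}
Suppose $\mathrm{P}\ne\mathrm{NP}$. In both models, the infimum of the approximation ratios of polynomial-time algorithms that use $O(k_i)$ clusters in mode $i$ is exactly $d$. In particular, it is $2$ for BNMtF and for co-clustering.
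\end{theorem}

\section{The penalized objective}

The algorithms of \cite{Mirzal} minimize
\[
J(\bB,\bS,\bC)=\frac12\|\bA-\bB\bS\bC\|^2+\frac\alpha2\|\bC\bC^T-\bI\|^2+\frac\beta2\|\bB^T\bB-\bI\|^2
\]
over nonnegative factors with $P=Q$. The lower bound carries over to this objective. We use the usual rounding that keeps one entry in each row (cf.~\cite{Jiang}).

\begin{theorem}
For all fixed $\alpha,\beta>0$, approximating $\inf J$ within any constant factor below $2$ is NP-hard.
\end{theorem}
\begin{proof}
Take an instance of theorem \ref{hard} with $d=2$. Use $P=Q=k$ and the data matrix $\lambda\bA$, where $\lambda>0$ is small. In the Yes case, $\inf J\le\lambda^2\tau/2$.

In the No case, consider any point with $J\le\lambda^2\tau$. Both $\|\bB^T\bB-\bI\|$ and $\|\bC\bC^T-\bI\|$ are at most $\mu=\lambda\sqrt{2\tau/\min(\alpha,\beta)}$. If $\mu\le1/2$, the squared singular values of $\bB$ and $\bC$ lie in $[1/2,3/2]$. Hence
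\[
\|\bS\|\le2\|\bB\bS\bC\|\le2\lambda\big(\|\bA\|+\sqrt{2\tau}\big).
\]
Obtain $\bB'$ by keeping one largest entry in each row of $\bB$, and $\bC'$ by doing the same in each column of $\bC$. The square of a deleted entry is at most its product with the kept entry. So $\|\bB-\bB'\|^2\le\sum_{p\ne p'}(\bB^T\bB)_{pp'}\le k\mu$, and likewise for $\bC$. It follows that
\[
\|\bB\bS\bC-\bB'\bS\bC'\|\le5\lambda\sqrt{k\mu}\,\big(\|\bA\|+\sqrt{2\tau}\big).
\]
Choose a rational $\lambda$ of polynomial bit length for which $\mu\le1/2$ and the right side is at most $\lambda\eps\sqrt\tau$. Since $\bB'\bS\bC'$ is $k$-clustered, $J\ge(\sqrt{2-\eps}-\eps)^2\lambda^2\tau/2$. This bound also holds at points with $J>\lambda^2\tau$. The resulting gap tends to $2$ as $\eps\to0$.
\end{proof}

\section{Conclusions}

When a constant factor more clusters is allowed, clustering each side separately achieves the optimal approximation threshold for BNMtF, for co-clustering, and for their tensor versions. The difficulty lies in coordinating the sides, since by eq.~\ref{advice} it persists when each side alone is essentially solved. These are worst-case statements, and they do not exclude gains from joint methods on particular data.

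With exactly the prescribed numbers of clusters, the best ratio lies between $d$ and $d\rho$. Its order of growth in $d$ is thus settled, but we do not determine its value.

\appendix

\section{Hardness analysis}\label{appA}

We reduce from graph coloring. In a suitably scaled norm, the tensor will have three properties:
\begin{enumerate}
\item a proper coloring gives a block approximation with squared error $1$,
\item every clustering of one mode into few classes loses almost $1$, and
\item if the graph is far from colorable, these losses in different modes are almost orthogonal.
\end{enumerate}
We prove the last two for partitions, and then pass from partitions to lines.

\subsection{The game}

We use two published results. The first is due to Feige et al.~\cite{FHKS}. There is $\gamma>0$ for which it is NP-hard to decide whether a $5$-regular graph is $3$-colorable or \emph{far from colorable}. The latter means that every $3$-coloring leaves at least a fraction $\gamma$ of the edges monochromatic. We take the graph to be simple.\footnote{Any parallel edges can be merged. Regularity is then restored by repeatedly doubling the graph and joining each vertex of degree below $5$ to its twin. This preserves colorability and divides $\gamma$ by at most $5$.}

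A \emph{flag} is an edge together with one of its ends, called the vertex of the flag. Draw $t$ independent uniform flags. One player sees the edges and gives two different colors to the ends of each. Another player sees the vertices and gives a color to each. They win if they agree on all $t$ vertices. For a graph that is far from colorable and $t=1$, they win with probability at most $1-\gamma/2$. The second result, Raz's parallel repetition theorem \cite{Raz}, then bounds the probability for general $t$ by $\eta=2^{-c_0t}$, where $c_0>0$ depends only on $\gamma$.

Following the idea of Feige \cite{Feige}, we pass to $d$ players. A \emph{query} $e$ consists of $d$ lists of $t$ flags each, and $\mathcal E$ is the set of queries. The \emph{question} $v_i(e)$ of player $i$ consists of the edges in list $i$ and the vertices in all other lists. The sets $V_i$ of questions have the same size. Each question arises from exactly $D=2^t5^{(d-1)t}$ queries, and the $d$ questions together determine the query.

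An \emph{answer} to a question gives two different colors to the ends of each of its edges, and a color to each of its vertices. No consistency between different positions is required. The set $\Sigma_v$ of answers to $v$ has size $L=6^t3^{(d-1)t}$. Put $\Gamma=\{1,2,3\}^{dt}$ and $g=|\Gamma|$. Reading off the colors of the $dt$ vertices of $e$ defines a map
\[
\pi_{e,i}:\Sigma_{v_i(e)}\to\Gamma ,
\]
all of whose fibers have size $m=2^t$. Two players \emph{agree} on $e$ if their answers have the same image in $\Gamma$. We write $\E_{e|v}$ for the average over the queries with $v_i(e)=v$.

\begin{theorem}\label{game}
The game has the following properties.
\begin{enumerate}
\item If the graph is colorable, there are strategies with which all players agree on every query.
\item If it is far from colorable, any two players agree on a uniform query with probability at most $\eta$, even with randomized strategies.
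\item For $v\in V_i$ and $\Delta\subseteq\Sigma_v$, we have $\E_{e|v}|\pi_{e,i}(\Delta)|\ge\sqrt{|\Delta|}$.
\item Let $v,v'\in V_i$ be distinct. For at most half of the queries $e$ with $v_i(e)=v$ is there a query $e'$ with $v_i(e')=v'$ and $v_j(e')=v_j(e)$ for all $j\ne i$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) All players follow one proper coloring.

(2) Consider players $i\ne j$. Fix their random choices and all lists except list $i$. Agreement then implies a win in the two-player game above.

(3) Let $\bar e$ be obtained from $e$ by switching to the other end in every flag of list $i$. This is an involution on the queries with question $v$. An answer is determined by its images under $\pi_{e,i}$ and $\pi_{\bar e,i}$, so $|\Delta|\le|\pi_{e,i}(\Delta)|\,|\pi_{\bar e,i}(\Delta)|$. The inequality of arithmetic and geometric means gives the claim.

(4) Such queries $e,e'$ have the same vertices in list $i$ and the same edges in the other lists. Fix a position where $v$ and $v'$ differ. If it holds two different edges, the vertex of $e$ there must be their common end, which has probability at most $1/2$. If it holds two different vertices, the edge of $e$ there must join them, which has probability at most $1/5$.
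\end{proof}

Property 3 is a smoothness property of the kind used by H{\aa}stad \cite{Hastad}.

\subsection{The tensor}

Let $s>2d+2$ be an integer, to be chosen at the end in terms of $d$ and $\eps$. Put $\ell=s^7$, and choose a constant $t$ such that
\begin{equation}\label{choiceT}
\ell^3\eta\le1/s,\qquad g>2s^3 .
\end{equation}
Let $q$ be a prime between $q_0=\max(|V_1|,s^{16}g^2)$ and $2q_0$. In particular,
\begin{equation}\label{choiceQ}
\sqrt q\ge s\ell g .
\end{equation}
We need two standard facts about the paraboloid
\[
H=\{z\in\F_q^m:\ z_m=z_1^2+\dots+z_{m-1}^2\},
\]
which has density $1/q$.

\begin{theorem}\label{paraboloid}
If $u\ne0$, then $|H\cap(H+u)|\le q^{m-2}$. Moreover, for all $\phi,\psi:\F_q^m\to[0,1]$, all $u\in\F_q^m$, and independent uniform $z,z'$,
\[
q\,\E\big[\phi(z)\psi(z')1_H(z+z'+u)\big]\le\E\phi\cdot\E\psi+q^{-1/2}.
\]
\end{theorem}
\begin{proof}
If $z$ and $z-u$ lie in $H$, then $u_m=\sum_{j<m}(2z_ju_j-u_j^2)$. For $u\ne0$ this equation is either impossible or a nontrivial affine condition on $z_1,\dots,z_{m-1}$. This proves the first claim.

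The Fourier coefficient of $q1_H$ at $\xi=0$ is $1$. At $\xi\ne0$ it vanishes if $\xi_m=0$. Otherwise it is a product of $m-1\ge1$ normalized quadratic Gauss sums, each of modulus $q^{-1/2}$. Expand $q1_H$ in characters. The constant term contributes $\E\phi\cdot\E\psi$. By Cauchy--Schwarz and Parseval, the other terms contribute at most $q^{-1/2}(\E\phi^2\,\E\psi^2)^{1/2}$.
\end{proof}

The indices of mode $i$ are the pairs $(v,x)$ with $v\in V_i$ and $x\in\F_q^{\Sigma_v}$. Thus $n=|V_1|q^L$, and we put $k=n/q$. The \emph{cell} of a query $e$ is the set of entries $((v_1(e),x_1),\dots,(v_d(e),x_d))$. Different queries have disjoint cells.

For $b\in\Gamma$, let $x_i[e,b]\in\F_q^m$ be the restriction of $x_i$ to the fiber $\pi_{e,i}^{-1}(b)$, listed in a fixed order. On the cell of $e$ define
\[
T_{e,b}=1_H\big(x_1[e,b]+\dots+x_d[e,b]\big),\qquad \bW=\sum_{b\in\Gamma}T_{e,b}.
\]
Outside the cells, $\bW=0$. The output of the reduction is the binary tensor $\bA=\min(\bW,1)$. Since $d,s,t$ are constants, it is computable in polynomial time.

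We rescale the norm by $\|\cdot\|_*^2=\kappa\|\cdot\|^2$, where $\kappa=q/(|\mathcal E|q^{dL})$. For a tensor $\bX$ supported on the cells, this reads
\[
\|\bX\|_*^2=q\,\E_e\,\E_{x_1,\dots,x_d}\big[\bX^2\big].
\]
For a slice $\vy$, put $|\vy|^2=n\kappa\|\vy\|^2$, and note that $n\kappa=q/(Dq^{(d-1)L})$. For every tensor $\bX$, the value $\|\bX\|_*^2$ is the average of $|\vy|^2$ over its slices in any one mode.

Fix $e$ and one of the vectors $x_i$, and let the other vectors be uniform. Different fibers are disjoint, so the $T_{e,b}$ are independent Bernoulli variables with mean $1/q$. Their sum $Z$ satisfies $\E Z=g/q$ and $\E[Z(Z-1)]\le g^2/q^2$. Since $\max(Z-1,0)^2\le Z(Z-1)$, eq.~\ref{choiceQ} gives
\begin{equation}\label{binary}
g\le q\,\E Z^2\le2g,\qquad \|\bW\|_*^2\le2g,\qquad \|\bA-\bW\|_*\le g/\sqrt q\le1/s .
\end{equation}
We may therefore work with $\bW$ until the last step.

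\begin{theorem}\label{distance}
Let $\vy,\vy'$ be the slices of $\bW$ at distinct indices $(v,x),(v',x')$ of mode $i$. If $v\ne v'$, then $|\vy-\vy'|^2\ge g/2$. If $v=v'$ and $\Delta$ is the set of coordinates where $x$ and $x'$ differ, then
\[
|\vy-\vy'|^2\ge2(1-1/q)\sqrt{|\Delta|}.
\]
In both cases $|\vy-\vy'|^2\ge2(1-1/q)$.
\end{theorem}
\begin{proof}
The slice $\vy$ consists of $D$ disjoint pieces, one for each query with question $v$. By eq.~\ref{binary}, each piece contributes at least $g/D$ to $|\vy|^2$. If $v\ne v'$, then $\vy'$ vanishes on at least half of these pieces, by theorem \ref{game}(4).

Now let $v=v'$ and fix $e$. Regard the differences $T_{e,b}(x,\cdot)-T_{e,b}(x',\cdot)$ as functions of the vectors in the other modes. They are independent and have mean zero. If $b\in\pi_{e,i}(\Delta)$, then $x[e,b]\ne x'[e,b]$, so the difference has second moment at least $2/q-2/q^2$ by theorem \ref{paraboloid}. Hence
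\[
|\vy-\vy'|^2\ge2(1-1/q)\,\E_{e|v}|\pi_{e,i}(\Delta)|,
\]
and theorem \ref{game}(3) applies.
\end{proof}

\subsection{Partitions defined by strategies}

A strategy $\sigma_i$ of player $i$ defines a partition of mode $i$. Two indices $(v,x)$ and $(v,x')$ are in the same class if $x$ and $x'$ agree outside the coordinate $\sigma_i(v)$. There are $k$ classes, each of size $q$. We say that a tensor \emph{respects} a partition of a mode if its slices are equal within each class.

\begin{theorem}\label{complete}
For every strategy of player $i$, some tensor $\bX$ with $\|\bW-\bX\|_*=1$ respects its partition. If the graph is colorable, there are strategies for which one such $\bX$ respects all $d$ partitions.
\end{theorem}
\begin{proof}
Let $b(e)=\pi_{e,i}(\sigma_i(v_i(e)))$. Obtain $\bX$ from $\bW$ by deleting the term $T_{e,b(e)}$ in each cell. The remaining terms do not depend on the coordinate $\sigma_i(v_i(e))$ of $x_i$, so $\bX$ respects the partition. Also $\|\bW-\bX\|_*^2=q\,\E\,T_{e,b(e)}=1$. For the strategies of theorem \ref{game}(1), the value $b(e)$ is the same for every player, and hence so is $\bX$.
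\end{proof}

\subsection{The loss in one mode}

A \emph{group} is a set of $s$ indices of one mode. A group is \emph{good} if its indices share one question $v$, and the set of coordinates on which their vectors $x$ do not all agree has at most $\ell$ elements. We call this subset of $\Sigma_v$ the \emph{answer set} of the group.

A family of disjoint good groups in mode $i$ defines an orthogonal projection $R_i$. It subtracts from each slice in a group the mean slice of that group, and it sets all other slices to zero.

\begin{theorem}\label{onemode}
Suppose that $\|\bW-\bX\|_*^2\le d$ and that $\bX$ respects a partition of mode $i$ with at most $n/s^2$ classes. Then there is a family of disjoint good groups such that
\[
R_i\bX=0,\qquad \|R_i\bW\|_*^2\ge1-(d+3)/s .
\]
\end{theorem}
\begin{proof}
Split each class into groups and fewer than $s$ leftover indices. At most $n/s$ indices are left over. Let $\vy_1,\dots,\vy_s$ be the slices of $\bW$ in a group, with mean $\bar\vy$. By theorem \ref{distance}, the variance of the group satisfies
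\begin{equation}\label{variance}
\frac1s\sum_a|\vy_a-\bar\vy|^2=\frac1{s^2}\sum_{a<a'}|\vy_a-\vy_{a'}|^2\ge(1-1/s)(1-1/q).
\end{equation}

The slices of $\bX$ are equal within each group. So $s/n$ times the sum of the variances is at most $\|\bW-\bX\|_*^2\le d$. The groups of variance greater than $s$ therefore contain at most $dn/s$ indices. We discard these groups.

In a remaining group, any two slices have squared distance at most $s^3<g/2$. By theorem \ref{distance}, all its indices share a question, and any two of its vectors differ in at most $s^6$ coordinates. Comparing each vector with the first, we find at most $s^7=\ell$ coordinates on which they do not all agree. So the group is good.

The remaining groups cover at least a fraction $1-(d+1)/s$ of the indices, and their projection annihilates $\bX$. By eq.~\ref{variance} and $q\ge s$,
\[
\|R_i\bW\|_*^2\ge\big(1-(d+1)/s\big)(1-1/s)^2\ge1-(d+3)/s .\qedhere
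\]
\end{proof}

\subsection{The overlap between two modes}

\begin{theorem}\label{overlap}
Suppose the graph is far from colorable. For any families of disjoint good groups in modes $i\ne j$, we have $\|R_iR_j\bW\|_*^2\le2/s$.
\end{theorem}
\begin{proof}
For an index $(v,x)$ of mode $i$, let $\Delta_i(v,x)$ be the answer set of its group, or the empty set if it is in no group. Define
\[
\phi_{e,b}(x_i)=1\big[b\in\pi_{e,i}\big(\Delta_i(v_i(e),x_i)\big)\big].
\]
Define $\Delta_j$ and $\psi_{e,b}(x_j)$ in the same way for mode $j$.

Each group has a single question. So $R_i$ and $R_j$ act on each cell separately, and $R_iR_j\bW$ vanishes outside the cells. The function $\phi_{e,b}$ is constant on groups, so multiplication by it commutes with $R_i$. On a group where it is zero, $x_i[e,b]$ is constant, and therefore $R_iT_{e,b}=0$ there. The same statements hold in mode $j$. Consequently,
\begin{equation}\label{localize}
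R_iR_jT_{e,b}=\phi_{e,b}\psi_{e,b}\,R_iR_jT_{e,b}=R_iR_j\big(\phi_{e,b}\psi_{e,b}T_{e,b}\big).
\end{equation}

By the first equality, at most $\ell$ of the terms $R_iR_jT_{e,b}$ are nonzero at any entry. Apply Cauchy--Schwarz at each entry. Then use the second equality and the fact that $R_iR_j$ is a contraction on each cell. This gives
\[
\|R_iR_j\bW\|_*^2\le\ell\,\E_e\sum_bq\,\E_x\big[(R_iR_jT_{e,b})^2\big]\le\ell\,\E_e\sum_bq\,\E_x\big[\phi_{e,b}\psi_{e,b}T_{e,b}\big].
\]
Fix $e$, $b$ and the vectors in the modes other than $i$ and $j$. Apply theorem \ref{paraboloid} to the conditional expectations of $\phi_{e,b}$ given $x_i[e,b]$ and of $\psi_{e,b}$ given $x_j[e,b]$. We obtain
\begin{equation}\label{mixed}
\|R_iR_j\bW\|_*^2\le\ell\,\E_e\sum_b\E\phi_{e,b}\cdot\E\psi_{e,b}+\ell g/\sqrt q .
\end{equation}

We bound the sum by randomized decoding, as in \cite{Hastad}. On question $v$, player $i$ draws $x$ uniformly and returns a uniform element of $\Delta_i(v,x)$, or any answer if this set is empty. Player $j$ independently does the same with $\Delta_j$. On query $e$, their answers have image $b$ with probabilities at least $\E\phi_{e,b}/\ell$ and $\E\psi_{e,b}/\ell$. Theorem \ref{game}(2) thus gives
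\[
\E_e\sum_b\E\phi_{e,b}\cdot\E\psi_{e,b}\le\ell^2\eta .
\]
By eqs.~\ref{choiceT} and \ref{choiceQ}, each of the two terms in eq.~\ref{mixed} is at most $1/s$.
\end{proof}

Together, the last two theorems give the lower bound for partitions.

\begin{theorem}\label{blocks}
Suppose the graph is far from colorable. If $\bX$ respects a partition with at most $n/s^2$ classes in every mode, then
\[
\|\bW-\bX\|_*^2\ge d-2d(d+1)/s .
\]
\end{theorem}
\begin{proof}
We may assume $\|\bW-\bX\|_*^2\le d$. Take $R_1,\dots,R_d$ from theorem \ref{onemode}. These projections commute, and $r-\binom r2\le1$ for every integer $r\ge0$. So all eigenvalues of $\sum_iR_i-\sum_{i<j}R_iR_j$ are at most $1$. Evaluate its quadratic form at $\bW-\bX$. Since $R_i\bX=0$,
\[
\|\bW-\bX\|_*^2\ge\sum_i\|R_i\bW\|_*^2-\sum_{i<j}\|R_iR_j\bW\|_*^2\ge d-\frac{d(d+3)}s-\frac{d(d-1)}s .\qedhere
\]
\end{proof}

\subsection{From lines to partitions}

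\begin{theorem}\label{lines}
Suppose that $\|\bW-\bX\|_*^2\le d$ and that the slices of $\bX$ in mode $i$ lie on at most $n/\sqrt q$ lines through the origin. Then some partition of mode $i$ with at most $n/s^2$ classes has a projection $\Pi_i$ with $\|\bX-\Pi_i\bX\|_*\le1/s$.
\end{theorem}
\begin{proof}
By eqs.~\ref{choiceT} and \ref{binary}, $\|\bX\|_*\le\sqrt{2g}+\sqrt d\le g$. Hence at most $n/(4s^2)$ slices have $|\vy|>2sg$. Put each of them in a class of its own.

On each line, cut the segment $|\vy|\le2sg$ into $4s^2g$ intervals of length $1/s$. Assign every other slice to one interval containing it, and let the intervals define the remaining classes. Each slice is within $1/s$ of its class mean. By eq.~\ref{choiceQ}, the number of classes is at most
\[
\frac n{4s^2}+\frac{4s^2gn}{\sqrt q}\le\frac n{4s^2}+\frac{4n}{s^6}\le\frac n{s^2}.\qedhere
\]
\end{proof}

\subsection{Proof of theorem \ref{hard}}

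Put $\tau=(1+1/s)^2/\kappa$ and $c=1/(2L+2)$. Since $n\le q^{L+1}$, we have $n^ck\le n/\sqrt q$. If the graph is colorable, theorem \ref{complete} and eq.~\ref{binary} give the Yes case.

Suppose the graph is far from colorable, and let $\bX$ be $n^ck$-clustered. If $\|\bW-\bX\|_*^2\le d$, apply theorem \ref{lines} in every mode. By eq.~\ref{sandwich}, the tensor $\Pi_1\cdots\Pi_d\bX$ is within $\sqrt d/s$ of $\bX$, and theorem \ref{blocks} applies to it. Together with eq.~\ref{binary}, this yields
\begin{equation}\label{finalNo}
\|\bA-\bX\|_*\ge\sqrt{d-2d(d+1)/s}-(\sqrt d+1)/s .
\end{equation}
If $\|\bW-\bX\|_*^2>d$, the same bound follows directly from eq.~\ref{binary}.

For eq.~\ref{advice}, let the reduction output the partitions of arbitrary fixed strategies. By theorem \ref{complete} and eq.~\ref{binary}, their one-sided errors are at most $\tau$. Conversely, for any graph, let the slices of $\bX$ in mode $i$ lie on at most $k$ lines. We claim that
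\begin{equation}\label{finalOne}
\|\bA-\bX\|_*\ge\sqrt{1-(d+3)/s}-2/s .
\end{equation}
Again we may assume $\|\bW-\bX\|_*^2\le d$, and we take $\Pi_i$ from theorem \ref{lines}. Either $\|\bW-\Pi_i\bX\|_*^2>d$, or theorem \ref{onemode} gives
\[
\|\bW-\Pi_i\bX\|_*^2\ge\|R_i\bW\|_*^2\ge1-(d+3)/s .
\]
In both cases the triangle inequality proves eq.~\ref{finalOne}.

As $s\to\infty$, the right sides of eqs.~\ref{finalNo} and \ref{finalOne} tend to $\sqrt d$ and $1$, while $\kappa\tau\to1$. A large enough $s$, depending only on $d$ and $\eps$, gives the No case and eq.~\ref{advice}. \qed

\section{Approximation analysis}\label{appB}

Both parts of theorem \ref{upper} rest on one sampling estimate. For points it is due to Inaba et al.~\cite{Inaba}. For lines it is a variant of row sampling for low-rank approximation \cite{DRVW}.

\subsection{The candidate centers}

\begin{theorem}\label{sampling}
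Let $(b_x)$ be a column of a factor, with support $I$. Put
\[
\vm=\sum_{x\in I}b_x\va_x,\qquad r=\sum_{x\in I}\|\va_x-b_x\vm\|^2,\qquad \lambda=\sum_{x\in I}b_xw_x .
\]
There are $x_1,\dots,x_h\in I$ such that $\hat\vm=\frac\lambda h\sum_j\va_{x_j}/w_{x_j}$ satisfies $\|\vm-\hat\vm\|^2\le r/h$. Consequently, some set of at most $k_i$ members of $\mathcal C_h$ has cost at most $(1+1/h)\OPT_i$.
\end{theorem}
\begin{proof}
Draw $x$ with probability $b_xw_x/\lambda$, and let $\vy=\lambda\va_x/w_x$. Then $\E\vy=\vm$, and
\[
\E\|\vy\|^2=\lambda\sum_{x\in I}b_x\|\va_x\|^2/w_x\le\sum_{x\in I}\|\va_x\|^2=r+\|\vm\|^2 .
\]
The inequality is an equality in the block model. In the orthogonal model its left side is $\lambda^2$, and it follows from Cauchy--Schwarz. The mean of $h$ independent copies of $\vy$ thus has variance at most $r/h$. This proves the first claim.

Since $\sum_xb_x(\va_x-b_x\vm)=0$, we have $\sum_{x\in I}\|\va_x-b_x\hat\vm\|^2=r+\|\vm-\hat\vm\|^2$. All vectors $b_x\hat\vm$ with $x\in I$ lie on a single center in $\mathcal C_h$. Apply this to each column of an optimal one-sided factor. A slice outside all supports, which can occur only in the orthogonal model, has error $\|\va_x\|^2$ in that factor and costs no more at any center.
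\end{proof}

We describe the algorithms with exact weights $w_x$. They can be run in rational arithmetic by leaving columns unnormalized and rounding the weights. Relative precision $\xi$ adds only $O(\xi)\|\bA\|^2$ to the bounds below. Polynomially many bits suffice, for the following reason. If $\OPT=0$, the $d\rho$-approximation is exact. Otherwise some $\OPT_i$ is positive, and in the orthogonal model it is at least the square of a nonzero singular value of a matrix formed from slices of $\bA$. So $\OPT\ge2^{-\mathrm{poly}}$ in the input length.

\subsection{The error of algorithm \ref{alg}}

Let $\mathcal Z^*\subseteq\mathcal C_h$ be the set from theorem \ref{sampling}. Assigning each slice to its nearest center in $\mathcal Z^*$ shows that
\[
\cost(\mathcal Z)-\cost(\mathcal Z^*)\le\sum_{Z\in\mathcal Z^*}\big(\cost(\mathcal Z)-\cost(\mathcal Z\cup\{Z\})\big).
\]
While the left side is positive, each greedy step therefore removes at least a fraction $1/k_i$ of it. It starts at no more than $\rho\,\OPT_i$, so it ends at no more than $\OPT_i/h$.

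The one-sided error is then at most $(1+2/h)\OPT_i$. By eq.~\ref{sandwich}, the total error is at most $d(1+2/h)\OPT\le(d+\eps)\OPT$. There are at most $n_i^h$ candidates, so the running time is polynomial. This proves the first part of theorem \ref{upper}. \qed

\subsection{A bounded number of clusters}

We prove by induction on $j$ that there is an approximation scheme, for all nonnegative tensors, when only modes $1,\dots,j$ are clustered. For $j=1$, try all sets of at most $k_1$ candidates from theorem \ref{sampling}.

Let $j>1$, and let $\OPT$ now denote the optimum for $j$ modes. Fix optimal factors, with projections $\Pi_1^*,\dots,\Pi_j^*$, and put $\Pi^*=\Pi_1^*\cdots\Pi_{j-1}^*$. Let $\bM$ be the tensor whose slices in mode $j$ are the vectors $\vm$ for the columns of the $j$-th factor. For every product $\Pi$ of projections on the first $j-1$ modes,
\begin{equation}\label{split}
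\|\bA-\Pi\Pi_j^*\bA\|^2=\|\bA-\Pi_j^*\bA\|^2+\|(\bI-\Pi)\bM\|^2 .
\end{equation}

Theorem \ref{sampling} with $h=\lceil\eps^{-2}\rceil$ gives a tensor $\hat\bM$ with $\|\bM-\hat\bM\|\le\eps\sqrt{\OPT}$. Round each coefficient $\lambda$ up to a power of $1+\eps$, and call the result $\tilde\bM$. Each $\lambda$ lies between $\min w_x$ and $\sqrt{n_j}\max w_x$. Hence $\tilde\bM$ belongs to a list of nonnegative tensors that can be enumerated in polynomial time. We carry out the next two steps for each tensor in the list and keep the best result, so it suffices to analyze the correct one.

First apply the induction hypothesis to $\tilde\bM$. It returns $\Pi$ with $\|(\bI-\Pi)\tilde\bM\|\le(1+\eps)\|(\bI-\Pi^*)\tilde\bM\|$. These projections act within each slice of mode $j$, so the rounding multiplies the norm of each residual by a factor in $[1,1+\eps]$. Thus
\[
\|(\bI-\Pi)\bM\|\le(1+\eps)^2\big(\|(\bI-\Pi^*)\bM\|+\eps\sqrt{\OPT}\big)+\eps\sqrt{\OPT}.
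\]
By eq.~\ref{split}, $\|\bA-\Pi\Pi_j^*\bA\|^2\le(1+O(\eps))\OPT$.

Then apply the one-mode scheme to mode $j$ of the nonnegative tensor $\Pi\bA$, obtaining $\Pi_j$. The identity
\[
\|\bA-\Pi\Pi_j\bA\|^2=\|\bA-\Pi\bA\|^2+\|(\bI-\Pi_j)\Pi\bA\|^2
\]
also holds for $\Pi_j^*$. So the error is at most $(1+\eps)\|\bA-\Pi\Pi_j^*\bA\|^2\le(1+O(\eps))\OPT$. Rescaling $\eps$ completes the induction and proves the second part of theorem \ref{upper}. \qed

\end{document}
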